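\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{\bf How closely can a TF--IDF variant reproduce Fisher's exact test?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The term-weighting schemes of the TF--IDF family multiply a document level weight, a collection level weight, and a length normalization. Recent work connects two of them to the negative log $p$-value of Fisher's exact test, up to an additive correction or for idealized collections. This paper determines how close the whole family can come to the test in the worst case, even with its factors tuned to the collection at hand. We consider over-represented terms whose counts are large, yet small relative to both the document length and the term's total count. In the limit of this regime, and for each range of enrichment, we find the minimax error exactly. Power-law schemes are optimal for reproducing the values of the test, and differences of Box--Cox transforms are optimal for reproducing its ranking of the terms in a document. When the thresholds defining the regime are fixed and collections have at most $N$ tokens, the optimal error factor has order $\log N/\log\log N$ for values and $\sqrt{\log N/(\log\log N\,\log\log\log N)}$ for rankings. For a sum of any fixed number of variants, the factor for values remains $(\log N)^{1-o(1)}$, whereas a single subtraction makes it bounded.
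\end{abstract}

\section{Introduction}\label{sec:intro}
\emph{Term frequency--inverse document frequency} (TF--IDF) scores a term in a document by multiplying its count there by a measure of its rarity in the collection. Its many variants change the two factors and add a third for document length, but they keep the product form \citep{Salton1988}.

A recent line of research explains these schemes through significance testing. \citet{Sheridan2024} observed that Fisher's exact test and TF--IDF behave alike on standard tasks. \citet{Sheridan2025} then showed that, under regularity conditions, the negative log $p$-value is approximately the variant TF--ICF plus a correction. They obtain TF--IDF itself, again with a correction, when documents have equal length and the term has the same count wherever it occurs. The correction disappears in a more extreme limiting case. These results leave open whether some better choice of factors would match the test on general collections with no correction at all.

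This paper answers that question for the worst case. We work under regularity conditions like those of \citet{Sheridan2025}: the term is over-represented, and its count is large but small relative to both margins of the contingency table. We use two measures of error. \emph{Value distortion} is the factor by which a scheme fails to be proportional to the negative log $p$-value. \emph{Rank distortion} is the largest ratio of negative log $p$-values between two terms of a document that the scheme fails to put in the right order. The second is the relevant measure for keyword extraction.

Our main contribution is an exact evaluation of both minimax distortions, for any range of enrichment, in the limit where the regularity conditions become strict. Write $p_{ij}$ and $p_i$ for the proportions of a term in the document and in the collection. For values, the optimal scheme multiplies the term's count by a power of $p_{ij}/p_i$. For rankings, no variant improves on the two-parameter family of scores $(p_{ij}^\gamma-cp_i^\gamma)/\gamma$. If the lower limit on enrichment is then relaxed, the score $\sqrt{p_{ij}}-\sqrt{p_i}$ becomes optimal. The lower bounds all come from one explicit construction with documents of equal length, and they hold even if every factor of the scheme is chosen after inspecting the collection.

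Section~\ref{sec:background} fixes notation and defines the distortions. Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} contains the results. Three lemmas lead to Theorems~\ref{thm:value} and~\ref{thm:rank}, on values and rankings respectively. Corollary~\ref{cor:sqrt} treats the square-root score, Corollary~\ref{cor:growth} gives growth rates in the size of the collection, and Theorem~\ref{thm:sums} treats sums of variants. Section~\ref{sec:numerical} gives numerical examples, and Section~\ref{sec:conclusion} discusses limitations and open questions.

\section{Background}\label{sec:background}
This section specifies the term--document pairs we study, the schemes we allow, and the way a scheme is compared with the test.

\subsection{Modeling framework}
We use the bag-of-words model, so a collection is a matrix $[n_{ij}]$ of nonnegative integers with no zero row or column. Table~\ref{tab:notation} lists the notation. Logarithms are natural.

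\begin{table}[ht]
\centering
\begin{tabular}{ll}
Symbol & Description\\
\midrule
$d$, $n$ & Numbers of documents and of tokens in the collection\\
$n_{ij}$ & Count of term $i$ in document $j$\\
$n_i$, $n_j$ & Total count of term $i$, and length of document $j$\\
$b_i$ & Number of documents in which term $i$ occurs\\
$p_{ij}=n_{ij}/n_j$, $p_i=n_i/n$ & Proportions of term $i$ in document $j$ and overall\\
$u_{ij}=\log(p_{ij}/p_i)$ & Log enrichment of term $i$ in document $j$\\
\midrule
\end{tabular}
\caption{Bag-of-words notation.}\label{tab:notation}
\end{table}

Fix $0<\alpha<\beta$ and $0<\varepsilon\le 1/4$. We call the pair $(i,j)$ \emph{regular} if
\begin{equation}\label{eq:regular}
\alpha\le u_{ij}\le\beta
\qquad\text{and}\qquad
1/\varepsilon\le n_{ij}\le\varepsilon\min(n_i,n_j).
\end{equation}
Theorem~1 of \citet{Sheridan2025} assumes that $n_{ij}$ is large, $p_{ij}$ is small, and $p_i\ll p_{ij}$. Its proof lets $n\to\infty$ with $p_i$ fixed, which also makes $n_{ij}/n_i$ small. The parameters $\alpha$ and $\varepsilon$ quantify these conditions. The upper limit $\beta$ is no restriction when $\beta\ge\log n$.

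\subsection{TF--IDF family term-weighting schemes}
A \emph{TF--IDF variant} on a given collection is any array of the form
\begin{equation}\label{eq:variant}
w_{ij}=L_j(n_{ij})\,G_i,
\end{equation}
where each $L_j$ is a nonnegative function and each $G_i$ is a nonnegative number. Length normalization is absorbed into $L_j$. We allow $L_j$ and $G_i$ to depend on the whole collection in any way, and we assume no monotonicity.

The definition covers TF--IDF, $n_{ij}\log(d/b_i)$, and TF--ICF, $n_{ij}\log(n/n_i)$. It also covers their sublinear and cosine normalized versions, nonnegative supervised collection weights, and BM25 with a nonnegative IDF factor \citep{Robertson2009}. Two further variants will turn out to be optimal:
\begin{align}
w_{ij}&=n_{ij}\,p_{ij}^{\theta}\cdot p_i^{-\theta},\label{eq:power}\\
w_{ij}&=\exp(p_{ij}^\gamma/\gamma)\cdot\exp(-c\,p_i^\gamma/\gamma).\label{eq:boxcox}
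\end{align}
Both are set to zero when $n_{ij}=0$. The second ranks the terms of a document by $(p_{ij}^\gamma-cp_i^\gamma)/\gamma$. Up to a constant, this is a weighted difference of two of the power transforms of \citet{Box1964}.

\subsection{Fisher's exact test}
The one-tailed $p$-value and its associated weight are
\[
H_{ij}\defeq\sum_{k\ge n_{ij}}\binom{n_i}{k}\binom{n-n_i}{n_j-k}\Big/\binom{n}{n_j},
\qquad F_{ij}\defeq-\log H_{ij}.
\]
The \emph{value distortion} $V(w)$ of an array $w$ is the least $V\ge1$ for which some $K>0$ satisfies
\[
F_{ij}/V\le Kw_{ij}\le F_{ij}\qquad\text{for all regular }(i,j).
\]
It is infinite if there is no such $V$. The \emph{rank distortion} $I(w)$ is the least $I\ge1$ such that
\[
F_{ij}>I\,F_{i'j}\ \Longrightarrow\ w_{ij}>w_{i'j}\qquad\text{for all regular }(i,j)\text{ and }(i',j).
\]
We seek the minimax quantities
\[
V_\varepsilon(\alpha,\beta)\defeq\sup_{\text{collections}}\ \inf_{\text{variants }w}V(w),
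\qquad
I_\varepsilon(\alpha,\beta)\defeq\sup_{\text{collections}}\ \inf_{\text{variants }w}I(w).
\]

\section{Related work}\label{sec:related}
\citet{Roelleke2013} surveys the theoretical justifications of TF--IDF. Those nearest to our subject start from the probability of an observed count. \citet{Dunning1993} advocated likelihood-ratio statistics for text, and \citet{Amati2002} derived term weights from binomial and related models. The closest work is that of \citet{Sheridan2025}, described above. Since then, \citet{Ahmed2026} have identified two TF--IDF variants as components of a penalized likelihood-ratio statistic for word burstiness. These derivations concern particular schemes. We know of no earlier bound on how well the whole family can approximate the test.

The ingredients of our optimal schemes are familiar. Square-root residuals go back to \citet{Freeman1950}. \citet{Kocabas2014} weight terms by the discrepancy between observed and expected counts, and \citet{Radha2026} apply a Box--Cox transform inside the IDF factor of BM25. Our claim concerns the minimax optimality of \eqref{eq:power} and \eqref{eq:boxcox}.

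The proofs borrow several ideas. The lower bound for values uses alternating sums over closed paths, as in the theory of approximation by sums of univariate functions \citep{Diliberto1951}. The ordinal counterparts of these sums are the cancellation conditions of \citet{Scott1964}. A theorem of \citet{Bergson1936} says that a sufficiently regular ordering which is both scale invariant and additive has a power or logarithmic representation. Lemma~\ref{lem:ordinal} can be viewed as a finite version of that theorem for best approximation. The idea of testing shift-invariant inequalities on geometric sequences appears in positivity theorems for polynomial modules \citep{Einsiedler2003}. Finally, Theorem~\ref{thm:sums} is akin to the gap between rank and nonnegative rank for distance matrices \citep{Beasley2009}. None of these results is assumed below.

\section{From Fisher's exact test to the best TF--IDF variant}\label{sec:main}
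We first estimate the Fisher weight, then construct the collections used in the lower bounds, and then prove a lemma about additive orderings. The theorems follow from these three preliminaries.

For $u>0$, put
\[
\phi(u)\defeq u-1+e^{-u},\qquad \psi(u)\defeq\log\phi(u).
\]
The function $\psi$ is increasing. It is concave because $(\phi')^2-\phi\phi''=1-(1+u)e^{-u}\ge0$. Since $\phi$ is convex and vanishes at $0$,
\begin{equation}\label{eq:linear}
\phi(\alpha)/\alpha\le\phi(u)/u\le1\qquad(u\ge\alpha).
\end{equation}
Two constants appear throughout:
\[
\Lambda\defeq\lceil\psi'(\alpha)\rceil,\qquad
\sigma\defeq\frac{\varepsilon\left(8+\frac12\log(1/\varepsilon)\right)}{\phi(\alpha)}.
\]
Thus $\psi$ is $\Lambda$-Lipschitz on $[\alpha,\infty)$, and $\sigma\to0$ as $\varepsilon\to0$. The first lemma is a standard Poisson-type estimate, which we need with an explicit error.

\begin{lemma}\label{lem:fisher}
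Write $k=n_{ij}$ and $u=u_{ij}$. If $u>0$ and $k\le\min(n_i,n_j)/4$, then
\begin{equation}\label{eq:sandwich}
k\phi(u)\le F_{ij}\le k\phi(u)+\frac{7k^2}{\min(n_i,n_j)}+1+\tfrac12\log k.
\end{equation}
In particular, every regular pair satisfies $0\le\log F_{ij}-\log n_{ij}-\psi(u_{ij})\le\sigma$.
\end{lemma}

\begin{proof}
Let $X$ be the hypergeometric count. Its mean is $\mu=n_in_j/n=ke^{-u}$. With $(x)_r$ denoting a falling factorial, $\mathbb E\binom Xr=\binom{n_i}{r}(n_j)_r/(n)_r\le\mu^r/r!$. The binomial theorem gives $\mathbb Ee^{uX}\le\exp(\mu(e^u-1))$, and Markov's inequality gives $H_{ij}\le e^{-k\phi(u)}$.

For the other direction, put $\delta=k/\min(n_i,n_j)\le1/4$. Since $\mu\le k$, both $n_i/n$ and $n_j/n$ are at most $\delta$. We have
\[
H_{ij}\ge\Pr(X=k)=\binom{n_i}{k}\frac{(n_j)_k}{(n)_k}\prod_{s=0}^{n_j-k-1}\left(1-\frac{n_i-k}{n-k-s}\right)
\ge\frac{\mu^k(1-\delta)^{2k}}{k!}\left(1-\frac{n_i}{n-n_j}\right)^{n_j}.
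\]
Because $\log(1-y)\ge-y/(1-y)$, the last factor is at least $e^{-\mu/(1-2\delta)}\ge e^{-\mu-4\delta k}$, and $(1-\delta)^{2k}\ge e^{-3\delta k}$. The bound $\log k!\le k\log k-k+1+\frac12\log k$ now yields \eqref{eq:sandwich}. For the final assertion, divide by $k\phi(u)$, and use $\delta\le\varepsilon$, $k\ge1/\varepsilon$, and the fact that $(1+\frac12\log k)/k$ is decreasing.
\end{proof}

We next construct a collection $\mathcal C_q$ for each integer $q\ge1$ with $\beta-\alpha\ge4/q$. Set
\[
\eta=\log(1+1/q),\quad A=\lceil\alpha/\eta\rceil,\quad T=\lfloor\beta/\eta\rfloor-A\ge2,\quad Y=3(1+\Lambda)T,
\]
and define the integers
\[
k_x=\lceil1/\varepsilon\rceil\,(q+1)^{x+Y+A}\,q^{Y+T-x}=k_0e^{\eta x}\qquad(-Y-A\le x\le Y+T).
\]
There are $d=\lceil(T+1)e^\beta/\varepsilon\rceil$ documents. Those numbered $j=0,\dots,T$ are the \emph{test documents}. The \emph{test terms} are indexed by integer pairs $(y,s)$ with $|y|\le Y$ and $0\le s\le T$. They are distributed as follows.
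\begin{enumerate}
\item In test document $j$, term $(y,s)$ occurs $k_{y+t}$ times, where $t=(s+j)\bmod(T+1)$.
\item Term $(y,s)$ occurs $dk_{y-A}$ times in all. Its remaining occurrences are placed anywhere in the other documents.
\item One filler term pads every document to length $R$, where $R$ is the total count of all test terms.
\end{enumerate}
The second step is possible because
\begin{equation}\label{eq:room}
k_{y+t}=e^{\eta(A+t)}k_{y-A}\le e^\beta k_{y-A}\le\varepsilon\,dk_{y-A}/(T+1).
\end{equation}

A \emph{cell} is an integer pair $(x,t)$ with $0\le t\le T$ and $|x-t|\le Y$. In the first step, we say that the term occupies cell $(y+t,t)$ of document $j$. Each cell of each test document is then occupied by exactly one term. Put $h=(\beta-\alpha)/T$ and $\psi_t=\psi(\alpha+ht)$.

\begin{lemma}\label{lem:collection}
The collection $\mathcal C_q$ has the following properties.
\begin{enumerate}
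\item[(a)] A test document and the term in its cell $(x,t)$ form a regular pair, with count $k_x$ and log enrichment $\eta(A+t)$. Their Fisher weight $F(x,t)$ is the same for all test documents. Moreover, $h\le2/q$ and
\[
|\log F(x,t)-\log k_0-hx-\psi_t|\le\tau\defeq\sigma+16\Lambda/q.
\]
\item[(b)] Let $w$ be a variant that is positive on all these pairs. Let $v_t(x)$ be the mean of $\log w$ in cell $(x,t)$ over the test documents. Then $v_t(x)=f(x)-g(x-t)$ for some functions $f$ and $g$.
\item[(c)] When $q=1$, we have $\log n\le C\beta$ for a constant $C$ depending only on $\alpha$ and $\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The pair in (a) has $n_{ij}=k_x$, $n_i=dk_{x-t-A}$, $n_j=R$, and $n=dR$, whatever the test document. Hence $u_{ij}=\eta(A+t)\in[\alpha,\beta]$. Regularity follows from \eqref{eq:room}, $n_i\le R$, and $k_x\ge1/\varepsilon$. Since $\eta T\le\beta-\alpha\le\eta(T+2)$, we have $0\le h-\eta\le2\eta/T$. Therefore $h\le2\eta\le2/q$, and
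\[
|\eta x-hx|\le2\eta(3\Lambda+4),\qquad|\eta(A+t)-\alpha-ht|\le2\eta.
\]
By Lemma~\ref{lem:fisher}, the error in (a) is at most $\sigma+(8\Lambda+8)\eta\le\tau$.

As $j$ runs through the test documents, cell $(x,t)$ is occupied once by each of the terms $(x-t,0),\dots,(x-t,T)$. So (b) holds with
\[
f(x)=\frac1{T+1}\sum_{j=0}^T\log L_j(k_x),\qquad g(y)=-\frac1{T+1}\sum_{s=0}^T\log G_{(y,s)}.
\]
For (c), note that $n\le d^2(2Y+1)(T+1)\lceil1/\varepsilon\rceil2^{2Y+T+A}$, and that $A$, $T$, $Y$, and $\log d$ are all $O(\beta)$.
\end{proof}

The additive form in (b) imposes linear identities on $v$. Extend $f$ and $g$ arbitrarily to all integers, and let Laurent polynomials in $z$ act on functions through the shift $(zf)(x)=f(x+1)$. For integers $a<b$, write
\[
\langle a,b\rangle\defeq z^a+z^{a+1}+\dots+z^{b-1},\qquad\text{so that}\qquad(z-1)\langle a,b\rangle=z^b-z^a.
\]
Then $v_t=f-z^{-t}g$. For $t_1<t_2<t_3$ it follows that
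\begin{equation}\label{eq:cycle}
\langle-t_3,-t_2\rangle(v_{t_2}-v_{t_1})=\langle-t_2,-t_1\rangle(v_{t_3}-v_{t_2}),
\end{equation}
since both sides equal $\langle-t_3,-t_2\rangle\langle-t_2,-t_1\rangle(z-1)g$.

Call $(\gamma,c)$ \emph{admissible} on an interval if $\gamma\ne0$, $c\ge0$, and $ce^{-\gamma u}<1$ throughout the interval. In that case define
\begin{equation}\label{eq:chi}
\chi_{\gamma,c}(u)\defeq\frac1\gamma\log(1-ce^{-\gamma u}),
\qquad\text{so that}\qquad
\chi_{\gamma,c}'(u)=\frac{ce^{-\gamma u}}{1-ce^{-\gamma u}}.
\end{equation}
The next lemma is the main step. It replaces an arbitrary additive score by one of these functions without increasing the ranking error.

\begin{lemma}\label{lem:ordinal}
Let $0=\ell_0\le\dots\le\ell_T$ and $1\le m<\min(\ell_{T-1},\ell_T-\ell_1)$ be integers, and assume $Y\ge3(T+\ell_T)$. Call $x+\ell_t$ the level of cell $(x,t)$. Suppose that $v_t(x)=f(x)-g(x-t)$ satisfies $v_t(x)>v_{t'}(x')$ whenever the level of cell $(x,t)$ exceeds that of cell $(x',t')$ by at least $m$. Then there is an increasing function $\chi$ on $[0,T]$ such that
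\[
\ell_t-m\le\chi(t)\le\ell_t\qquad(t=0,\dots,T),
\]
and $\chi$ is either affine or a constant plus $\chi_{\gamma,c}$ with $(\gamma,c)$ admissible on $[0,T]$.
\end{lemma}

\begin{proof}
We restate the conclusion as the existence of a line through certain segments. If there is no such line, we derive two incompatible inequalities from \eqref{eq:cycle}.

\emph{Step 1: a line suffices.} For $\zeta>0$ and real $s$, let $[s]=(\zeta^s-1)/(\zeta-1)$, with $[s]=s$ when $\zeta=1$. Both $[s]$ and $\xi(s)=-[-s]$ are continuous and strictly increasing. For $t=0,\dots,T$, draw the vertical segment at abscissa $\xi(t)$ from height $[\ell_t-m]$ to height $[\ell_t]$.

Suppose that, for some $\zeta$, a line $C_0+C_1\xi$ meets every segment. Then $C_1>0$ because $\ell_T-m>\ell_0$. The equation $[\chi(s)]=C_0+C_1\xi(s)$ defines an increasing function on $[0,T]$ that obeys the required bounds. It is affine if $\zeta=1$. Otherwise the equation reads $\zeta^{\chi(s)}=C_2-C_1\zeta^{-s}$ for a constant $C_2$, which must be positive. Then $\chi$ has the required form, with $\gamma=\log\zeta$ and $c=C_1/C_2$.

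\emph{Step 2: peaks and valleys.} Assume from now on that no $\zeta$ admits such a line. The lines meeting a given segment form a convex set in the $(C_0,C_1)$ plane. By Helly's theorem, finitely many convex sets in the plane have a common point if every three of them do. Hence, for each $\zeta$, some three segments $t_1<t_2<t_3$ are met by no common line.

The middle segment then lies either above every line through the outer two, which we call a \emph{peak}, or below every such line, which we call a \emph{valley}. Put
\[
(a_1,a_2,a_3)=
\begin{cases}
(\ell_{t_1},\ \ell_{t_2}-m,\ \ell_{t_3})&\text{for a peak},\\
(\ell_{t_1}-m,\ \ell_{t_2},\ \ell_{t_3}-m)&\text{for a valley}.
\end{cases}
\]
Among the three points $(\xi(t_r),[a_r])$, the second is strictly above the chord through the other two for a peak, and strictly below it for a valley. In both cases $a_1<a_2<a_3$. One of these inequalities follows from $m\ge1$, and the other from the position relative to the chord, whose slope is nonnegative.

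Define
\[
P=\langle a_1,a_2\rangle\langle-t_3,-t_2\rangle,\qquad Q=\langle a_2,a_3\rangle\langle-t_2,-t_1\rangle.
\]
The value of $\langle a,b\rangle$ at $z=\zeta$ is $[b]-[a]$. Comparing the two slopes therefore shows that the peak condition is $P(\zeta)>Q(\zeta)$ and the valley condition is $P(\zeta)<Q(\zeta)$. We also observe that
\begin{equation}\label{eq:exponents}
\text{every exponent in }P\ <\ a_2-t_2\ \le\ \text{every exponent in }Q.
\end{equation}
In particular, $P(\zeta)/Q(\zeta)$ tends to $\infty$ as $\zeta\to0$ and to $0$ as $\zeta\to\infty$.

By the hypothesis on $m$, the triples $(\ell_0,\ell_{T-1}-m,\ell_T)$ and $(\ell_0-m,\ell_1,\ell_T-m)$ are strictly increasing. So $(0,T-1,T)$ is a peak for small $\zeta$, and $(0,1,T)$ is a valley for large $\zeta$. The set of $\zeta$ having a peak and the set having a valley are thus nonempty. They are open and they cover $(0,\infty)$, so they intersect. Fix a $\zeta$ that has both a peak, with polynomials $P,Q$, and a valley, with polynomials $\tilde P,\tilde Q$.

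\emph{Step 3: two inequalities.} Put $W=T+\ell_T$. The lowest level of any cell is $-Y$. For integers $a\ge-Y$, let $\Psi(a)$ be the maximum of $v$ over the cells of level at most $a$. Set $\Psi(a)=\Psi(-Y)$ for $a<-Y$. Then $\nu=(z-1)\Psi$ is nonnegative. If $|x|\le2W$, then $(x,t)$ is a cell and $x+\ell_t-m\ge-Y$, so the hypothesis gives
\[
\Psi(x+\ell_t-m)<v_t(x)\le\Psi(x+\ell_t).
\]
For the peak, this implies that on $|x|\le2W$,
\[
v_{t_2}-v_{t_1}>\langle a_1,a_2\rangle\nu,\qquad v_{t_3}-v_{t_2}<\langle a_2,a_3\rangle\nu.
\]
Substitution into \eqref{eq:cycle} yields $P\nu<Q\nu$ on $|x|\le W$. For the valley both inequalities are reversed, and we get $\tilde P\nu>\tilde Q\nu$ on the same range.

Let $U=Q-\kappa P$ and $\tilde U=\tilde Q-\tilde\kappa\tilde P$, where $\kappa=Q(\zeta)/P(\zeta)<1$ and $\tilde\kappa=\tilde Q(\zeta)/\tilde P(\zeta)>1$. Since $\nu\ge0$,
\begin{equation}\label{eq:opposite}
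U\nu>0>\tilde U\nu\qquad\text{on }|x|\le W.
\end{equation}

\emph{Step 4: the contradiction.} Write $U=\sum_lU_lz^l$. Its exponents lie in $[-W,W]$, and $U(\zeta)=0$. Hence $U=(z-\zeta)J$ for a nonzero Laurent polynomial $J$ with exponents in $[-W,W]$. The coefficient of $z^k$ in $J$ is $\zeta^{-k-1}\sum_{l>k}U_l\zeta^l$. By \eqref{eq:exponents}, the negative coefficients of $U$ all precede the positive ones. As the full sum $\sum_lU_l\zeta^l$ is zero, its tails are nonnegative. Thus $J$ has nonnegative coefficients.

In the same way $\tilde U=(z-\zeta)\tilde J$, where $\tilde J$ has the same properties. Now \eqref{eq:opposite} gives $(\tilde JU\nu)(0)>0>(J\tilde U\nu)(0)$. This is impossible because $\tilde JU=J\tilde U$.
\end{proof}

We can now determine the two minimax distortions, beginning with values. We write $\osc$ for the supremum of a function minus its infimum.

\begin{theorem}\label{thm:value}
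Fix $0<\alpha<\beta$ and $0<\varepsilon\le1/4$, and define
\[
\theta\defeq\frac{\psi(\beta)-\psi(\alpha)}{\beta-\alpha},\qquad
V^*(\alpha,\beta)\defeq\max_{\alpha\le u\le\beta}\frac{\phi(u)}{\phi(\alpha)}\,e^{-\theta(u-\alpha)}.
\]
\begin{enumerate}
\item[(a)] On every collection, the variant \eqref{eq:power} has $V(w)\le e^\sigma V^*$.
\item[(b)] On $\mathcal C_q$, every variant has $V(w)\ge e^{-2\sigma-42\Lambda/q}\,V^*$.
\end{enumerate}
Consequently $e^{-2\sigma}V^*\le V_\varepsilon\le e^\sigma V^*$, and $V_\varepsilon\to V^*$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
For the variant \eqref{eq:power}, Lemma~\ref{lem:fisher} shows that $\log(F_{ij}/w_{ij})$ exceeds $\psi(u_{ij})-\theta u_{ij}$ by an amount in $[0,\sigma]$. The function $\psi(u)-\theta u$ is concave and takes equal values at $\alpha$ and $\beta$, so its oscillation on $[\alpha,\beta]$ is $\log V^*$. This proves (a).

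For (b), we may assume that $V(w)$ is finite, so that $w$ is positive on regular pairs. By Lemma~\ref{lem:collection}, the values of $v_t(x)-hx-\psi_t$ over all cells lie in an interval of length $\delta=\log V(w)+2\tau$. For $0<t<T$, evaluate \eqref{eq:cycle} at $x=0$ with the triple $(0,t,T)$. The left side is a sum of $T-t$ differences, and the right side is a sum of $t$ differences. Hence
\[
(T-t)(\psi_t-\psi_0-\delta)\le t(\psi_T-\psi_t+\delta),
\]
which rearranges to $\delta\ge\psi_t-\psi_0-\theta ht$. This last inequality is trivial for $t=0$ and $t=T$. Since $\psi(u)-\theta u$ is $\Lambda$-Lipschitz, we obtain $\delta\ge\log V^*-\Lambda h$, which implies (b). The final assertion follows on letting $q\to\infty$.
\end{proof}

\begin{theorem}\label{thm:rank}
Fix $0<\alpha<\beta$ and $0<\varepsilon\le1/4$, and define
\[
I^*(\alpha,\beta)\defeq\inf_{(\gamma,c)}\ \exp\Big(\osc_{[\alpha,\beta]}(\psi-\chi_{\gamma,c})\Big),
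\]
where the infimum is over the pairs admissible on $[\alpha,\beta]$.
\begin{enumerate}
\item[(a)] On every collection, and for every such pair, the variant \eqref{eq:boxcox} has $\log I(w)\le\sigma+\osc_{[\alpha,\beta]}(\psi-\chi_{\gamma,c})$.
\item[(b)] On $\mathcal C_q$, every variant has $I(w)\ge e^{-2\sigma-42\Lambda/q}\,I^*$.
\end{enumerate}
Consequently $e^{-2\sigma}I^*\le I_\varepsilon\le e^\sigma I^*$, and $I_\varepsilon\to I^*$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
On regular pairs, the variant \eqref{eq:boxcox} satisfies
\[
\log w_{ij}=\gamma^{-1}\exp\big(\gamma(\log p_{ij}+\chi_{\gamma,c}(u_{ij}))\big).
\]
Within a document, it is therefore a strictly increasing function of $\log n_{ij}+\chi_{\gamma,c}(u_{ij})$. If $w_{ij}\le w_{i'j}$, Lemma~\ref{lem:fisher} gives
\[
\log(F_{ij}/F_{i'j})\le(\psi-\chi_{\gamma,c})(u_{ij})-(\psi-\chi_{\gamma,c})(u_{i'j})+\sigma.
\]
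This proves (a).

For (b), first replace any zero factors of $w$ by a small positive number. If the number is small enough, all strict inequalities among the weights survive, so $I(w)$ does not increase. We may thus define $v$ as in Lemma~\ref{lem:collection}.

Put $\ell_t=\lfloor(\psi_t-\psi_0)/h\rfloor$. Then $0\le\ell_{t+1}-\ell_t\le\Lambda$, and so $Y\ge3(T+\ell_T)$. Let $m$ be the least integer with $hm>\log I(w)+2\tau+h$. Whenever two cells satisfy $x+\ell_t\ge x'+\ell_{t'}+m$, Lemma~\ref{lem:collection} gives
\[
\log F(x,t)-\log F(x',t')\ge hm-h-2\tau>\log I(w).
\]
The first cell then has the larger weight in every test document, and averaging gives $v_t(x)>v_{t'}(x')$.

We claim that
\begin{equation}\label{eq:claim}
\log I^*\le h(m+2\Lambda+1).
\end{equation}
If $m\ge\min(\ell_{T-1},\ell_T-\ell_1)$, then $\psi(\beta)-\psi(\alpha)\le h(\ell_T+1)\le h(m+\Lambda+1)$, and the choice $c=0$ proves the claim.

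Otherwise, take $\chi$ from Lemma~\ref{lem:ordinal} and set $\tilde\chi(u)=h\chi((u-\alpha)/h)$. For $\alpha+ht\le u\le\alpha+h(t+1)$, monotonicity gives
\[
h\ell_t\le\psi(u)-\psi_0\le h(\ell_{t+1}+1),\qquad h(\ell_t-m)\le\tilde\chi(u)\le h\ell_{t+1}.
\]
Hence $\osc_{[\alpha,\beta]}(\psi-\tilde\chi)\le h(m+2\Lambda+1)$. If $\chi$ is a constant plus $\chi_{\gamma,c}$, then $\tilde\chi$ has the same form, with the parameters $(\gamma/h,\,ce^{\gamma\alpha/h})$, which are admissible on $[\alpha,\beta]$. If $\chi$ is affine, write its slope as $c/(1-c)$ with $0<c<1$. By \eqref{eq:chi}, $\chi_{\gamma,c}'$ then converges to $\tilde\chi'$ uniformly on $[\alpha,\beta]$ as $\gamma\to0$. In either case \eqref{eq:claim} follows.

Finally, $hm\le\log I(w)+2\tau+2h$. Thus
\[
\log I^*\le\log I(w)+2\tau+(2\Lambda+3)h\le\log I(w)+2\sigma+42\Lambda/q,
\]
which is (b). The final assertion again follows on letting $q\to\infty$.
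\end{proof}

Theorem~\ref{thm:rank} reduces a search over all variants to a search over two real parameters. That search has a closed-form answer when arbitrarily weak enrichment is admitted.

\begin{corollary}\label{cor:sqrt}
Fix $\beta>0$, put $\rho=e^\beta$, and define
\[
S(\rho)\defeq\frac{\rho\log\rho-\rho+1}{2(\sqrt\rho-1)^2}.
\]
For every $\alpha\in(0,\beta)$ and every collection, ranking by $\sqrt{p_{ij}}-\sqrt{p_i}$ has rank distortion at most $e^\sigma S(\rho)$. This is optimal in the sense that
\[
\lim_{\alpha\to0}\ \lim_{\varepsilon\to0}I_\varepsilon(\alpha,\beta)=S(\rho).
\]
\end{corollary}

\begin{proof}
Take $(\gamma,c)=(1/2,1)$. With $y=1-e^{-u/2}$ we have
\[
\exp\big(\psi(u)-\chi_{1/2,1}(u)\big)=\frac{\phi(u)}{y^2}=2+2\sum_{k\ge3}\frac{y^{k-2}}k.
\]
This increases from $2$ to $2S(\rho)$ on $(0,\beta]$. The first assertion follows, as does $I^*(\alpha,\beta)\le S(\rho)$. Since $I^*$ is monotone in $\alpha$, it has a limit $I_0\le S(\rho)$ as $\alpha\to0$.

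For the reverse inequality, choose $\alpha_k\to0$ and functions $\chi_k=\chi_{\gamma_k,c_k}$, admissible on $[\alpha_k,\beta]$, with $\osc_{[\alpha_k,\beta]}(\psi-\chi_k)\le\log I_0+1/k$. Since $\psi(u)\to-\infty$ as $u\to0$, there are two disjoint compact subintervals of $(0,\beta)$ on each of which $\psi$ increases by $\log I_0+2$. For large $k$, the increase of $\chi_k$ on each lies between $1$ and $2\log I_0+3$. By the mean value theorem, each contains a point at which $\chi_k'$ is bounded away from $0$ and $\infty$, uniformly in $k$. But \eqref{eq:chi} gives
\[
\log\frac{\chi_k'(u)}{1+\chi_k'(u)}=\log c_k-\gamma_ku.
\]
So $(\gamma_k,\log c_k)$ is bounded, and a subsequence converges to some $(\gamma,\log c)$.

The affine function $\log c-\gamma u$ is nonpositive on $[0,\beta]$. It is not identically zero, by the upper bound on $\chi_k'$ just found. It is therefore negative on $(0,\beta)$. Along the subsequence, $\chi_k'$ converges locally uniformly on $(0,\beta)$ to $ce^{-\gamma u}/(1-ce^{-\gamma u})$. An antiderivative $\chi$ of this limit satisfies $\osc_{(0,\beta)}(\psi-\chi)\le\log I_0$.

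Near $0$ we have $\psi(u)=2\log u+O(1)$. If $c<1$, then $\chi$ would be bounded near $0$, which is impossible. Hence $c=1$ and $\gamma>0$, so that $\chi(u)=\gamma^{-1}\log u+O(1)$. This forces $\gamma=1/2$, and therefore $I_0\ge S(\rho)$.
\end{proof}

The next corollary holds the regularity conditions fixed and lets the collection grow. From here on, implied constants may depend on $\alpha$ and $\varepsilon$.

\begin{corollary}\label{cor:growth}
Fix $\alpha>0$ and $0<\varepsilon\le1/4$, and drop the upper limit on $u_{ij}$ from \eqref{eq:regular}. As $N\to\infty$, the suprema over collections of at most $N$ tokens satisfy
\[
\sup\,\inf_wV(w)\asymp\frac{\log N}{\log\log N},\qquad
\sup\,\inf_wI(w)\asymp\sqrt{\frac{\log N}{\log\log N\,\log\log\log N}},
\]
where $w$ ranges over all variants. The same holds if documents must have equal length.
\end{corollary}

\begin{proof}
For the upper bounds, apply part (a) of each theorem with $\beta=\log N$. For the lower bounds, apply part (b) with $q=1$ and $\beta=(\log N)/C$, where $C$ is given by Lemma~\ref{lem:collection}. It remains to show that, as $\beta\to\infty$,
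\[
V^*\asymp\beta/\log\beta,\qquad I^*\asymp\sqrt{\beta/(\log\beta\,\log\log\beta)}.
\]
We have $\theta\sim(\log\beta)/\beta$, and $ue^{-\theta u}$ attains its maximum $1/(e\theta)$ at $u=1/\theta\in[\alpha,\beta]$. The first estimate follows from \eqref{eq:linear}. For the second, \eqref{eq:linear} lets us replace $\psi(u)$ by $\log u$ at the cost of a constant factor. Throughout, $\beta$ is taken sufficiently large.

\emph{Lower bound on $I^*$.} Suppose that $\chi=\chi_{\gamma,c}$ satisfies $\osc_{[\alpha,\beta]}(\log u-\chi)=\log D$. We may assume $D\le\sqrt\beta$. Then $\chi$ increases by at least $1$ on each of $[\alpha,eD\alpha]$ and $[\beta/(eD),\beta]$, and by at most $2\log\beta$ in total. If $\gamma<0$, then $\chi$ is convex, and its total increase is at least $\beta/(eD\alpha)-1>2\log\beta$. So $\gamma>0$, and $\chi$ is concave.

Put $s=ce^{-\gamma\alpha}<1$. The first interval gives $s/(1-s)=\chi'(\alpha)\ge1/(eD\alpha)$, and hence $s\gtrsim1/D$. Since $\chi'(u)\ge se^{-\gamma(u-\alpha)}$, the total increase is at least $(s/e)\min(\beta-\alpha,1/\gamma)$. As $s(\beta-\alpha)\gtrsim\sqrt\beta$, we must have $s/\gamma\le2e\log\beta$. Thus $\gamma\gtrsim1/(D\log\beta)$.

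Next, $\chi(\beta)\le0$, so the second interval gives $\chi(\beta/(eD))\le-1$. Consequently
\[
\exp\big(\gamma(\beta/(eD)-\alpha)\big)\le\frac{s}{1-e^{-\gamma}}\le s+\frac s\gamma\le1+2e\log\beta.
\]
Thus $\gamma\lesssim(D/\beta)\log\log\beta$. The two bounds on $\gamma$ yield $D^2\gtrsim\beta/(\log\beta\,\log\log\beta)$.

\emph{Upper bound on $I^*$.} Take
\[
\gamma=\sqrt{\frac{\log\log\beta}{\beta\log\beta}},\qquad B=\log\frac{\log\log\beta}{\gamma}\sim\tfrac12\log\beta,\qquad c=B\gamma.
\]
Since $B^2\gamma\to0$, this pair is admissible, and $\chi_{\gamma,c}(u)=-Be^{-\gamma u}+o(1)$ uniformly. We have $\beta e^{-B}=\sqrt{\beta/(\log\beta\,\log\log\beta)}$. It therefore suffices to show that $M(u)=\log u+Be^{-\gamma u}$ lies between $B-O(1)$ and $\log\beta+O(1)$ on $[\alpha,\beta]$. Write $y=\gamma u$.

If $y\ge\log B$, then $M\le\log\beta+1$. If $y\le\log B$, we use the identity
\[
M=\log\frac{\beta\log\beta}{B}+\big\{\log(By)-B(1-e^{-y})\big\}.
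\]
The first term is $\log\beta+O(1)$. The term in braces is nonpositive for large $B$, because $1-e^{-y}\ge\min(y,1)/2$.

If $y\le1/B$, then $M\ge\log\alpha+B-1$. If $y\ge1/B$, we use the identity
\[
M=B-\log\log\log\beta+\{\log y+Be^{-y}\}.
\]
The term in braces is at least $\sqrt B-\log B$ when $y\le\frac12\log B$, and at least $\log\log B-1$ otherwise. Both quantities are at least $\log\log\log\beta-O(1)$.
\end{proof}

By Lemma~\ref{lem:fisher}, the raw count $w_{ij}=n_{ij}$ already has value distortion $O(\log N)$ in this setting. In the worst case, then, the whole family improves on raw term frequency by a factor of at most $O(\log\log N)$.

The corrected formula of \citet{Sheridan2025} escapes this limit because it is not a single product. Our last result shows that its use of subtraction is essential.

\begin{theorem}\label{thm:sums}
In the setting of Corollary~\ref{cor:growth}, the difference of two variants
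\[
n_{ij}\log(n/n_i)-n_{ij}\log(1/p_{ij})
\]
has value distortion at most $e^\sigma\alpha/\phi(\alpha)$ on every collection. On the other hand, for all large $N$ there is a collection of at most $N$ tokens, with documents of equal length, on which every sum $w$ of $r\ge1$ variants has
\[
V(w)\gtrsim\frac{\log N}{r\,(\log\log N)^r}.
\]
The implied constant does not depend on $r$.
\end{theorem}

\begin{proof}
The difference equals $n_{ij}u_{ij}$, so the first assertion follows from Lemma~\ref{lem:fisher} and \eqref{eq:linear}.

For the second, use $\mathcal C_1$ with $\beta$ a small constant multiple of $\log N$. We can arrange that $n\le N$, $e(T+1)\le\log N$, and $T\asymp\log N$. For $0\le y\le j\le T$, consider the term $(y,\,(-y)\bmod(T+1))$ in test document $j$. It occupies cell $(j,j-y)$. Its count is $k_j$, and its Fisher weight is of order $k_j(1+j-y)$ by Lemma~\ref{lem:fisher} and \eqref{eq:linear}.

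Suppose that $V(w)$ is finite. Dividing the weights of these pairs by $k_j$ and rescaling, we obtain nonnegative functions $f_s$ and $g_s$, and a number $D$ with $1\le D\lesssim V(w)$, such that
\[
\frac{1+j-y}{D}\le\sum_{s=1}^rf_s(j)g_s(y)\le1+j-y\qquad(0\le y\le j\le T).
\]
Define
\[
\pi_s(j)=\max\Big\{1,\ \max_{0\le y\le j}f_s(j)g_s(y)\Big\}\in[1,T+1].
\]
If $j-y\ge erD$, then some $s$ has $f_s(j)g_s(y)\ge e$, while $f_s(y)g_s(y)\le1$. For that $s$ we have both $\pi_s(j)\ge e$ and $f_s(j)\ge ef_s(y)$. Together these imply $\pi_s(j)\ge e\pi_s(y)$.

The integer vectors $(\lfloor\log\pi_s(j)\rfloor)_{s=1}^r$ are therefore distinct as $j$ runs through the multiples of $\lceil erD\rceil$ in $[0,T]$. Counting them gives
\[
\frac{T+1}{4rD}\le\big(1+\log(T+1)\big)^r\le(\log\log N)^r,
\]
which proves the bound.
\end{proof}

\section{Numerical examples}\label{sec:numerical}
This section illustrates the size of the minimax constants, and shows that the obstruction to matching values is already visible in four entries of a term-document matrix.

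Table~\ref{tab:constants} evaluates the formulas of Theorem~\ref{thm:value} and Corollary~\ref{cor:sqrt}. For example, suppose that enrichment ranges from $2$-fold to $1{,}000$-fold. In the limit $\varepsilon\to0$, an optimal scheme for values is approximately $n_{ij}(p_{ij}/p_i)^{0.55}$, and its distortion is about $3$.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}
Largest enrichment $\rho=e^\beta$ & $10$ & $10^2$ & $10^3$ & $10^4$ & $10^6$\\
\midrule
Exponent $\theta$ for $\alpha=\log2$ & 1.23 & 0.75 & 0.55 & 0.44 & 0.32\\
Value distortion $V^*$ for $\alpha=\log2$ & 1.40 & 2.21 & 3.03 & 3.85 & 5.43\\
Rank distortion $S(\rho)$ for $\alpha\to0$ & 1.50 & 2.23 & 3.15 & 4.19 & 6.42\\
\midrule
\end{tabular}
\caption{Limiting minimax constants, to two decimal places. The last row covers a wider range of enrichment than the first two.}\label{tab:constants}
\end{table}

For a finite example, take $10^5$ documents of length $10^5$, and two terms with total counts $2{,}500{,}000$ and $125{,}000$. Let each term occur $50$ times in document~1 and $1{,}000$ times in document~2. Table~\ref{tab:example} shows the bounds that \eqref{eq:sandwich} places on the four Fisher weights. All four $p$-values are below $10^{-4}$.

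\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
Pair $(i,j)$ & Count & Enrichment & Lower bound on $F_{ij}$ & Upper bound on $F_{ij}$\\
\midrule
$(1,1)$ & 50 & 2 & 9.6 & 12.8\\
$(2,1)$ & 50 & 40 & 135.6 & 138.9\\
$(1,2)$ & 1,000 & 40 & 2,713.8 & 2,788.4\\
$(2,2)$ & 1,000 & 800 & 5,685.8 & 5,760.4\\
\midrule
\end{tabular}
\caption{Four Fisher weights that no variant can match.}\label{tab:example}
\end{table}

Every variant satisfies $w_{11}w_{22}=w_{12}w_{21}$ on these entries. Its value distortion on them therefore obeys
\[
V^2\ge\frac{F_{12}F_{21}}{F_{11}F_{22}}\ge\frac{2713.8\times135.6}{12.8\times5760.4}>4.9,
\]
so that $V>2.2$. The test gives the rarer term more than ten times the weight of the commoner one in the first document, but only about twice the weight in the second. A collection level factor has to use the same ratio in both.

\section{Conclusion}\label{sec:conclusion}
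We have determined how closely the TF--IDF family can reproduce Fisher's exact test on regular pairs in the worst case. For both values and rankings, arbitrary factors tuned to the collection do no better in the limit than a formula with one or two parameters. Even the best distortions grow without bound, although slowly, with the size of the collection.

The results also clarify the hypotheses of \citet{Sheridan2025}. If documents have equal length and each term has the same count wherever it occurs, then the Fisher weight of a term is the same in every document containing it. The Fisher weights then have the form \eqref{eq:variant} exactly. The collections $\mathcal C_q$ keep the equal lengths and let the counts vary, and this alone rules out a uniformly bounded distortion.

Several limitations should be kept in mind. The extremal collections are artificial and have very large counts, so our bounds are compatible with good agreement on typical text. They measure fidelity to the test and say nothing about retrieval effectiveness. The lower bounds persist if more pairs are taken into account, but the upper bounds do not cover pairs with small counts, which are common in practice. We have not shown that the bound of Theorem~\ref{thm:sums} is sharp for $r\ge2$.

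It would be useful to find the minimax scheme when small counts are included, and to treat the ranking of documents for queries with several terms. Whether the square-root score of Corollary~\ref{cor:sqrt} makes a good keyword extractor on real collections is a question for experiment.

\end{document}
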